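# Truncated Detours for Graph Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The triangle inequality says that a detour is never a shortcut. Fita Sanmartín, Damrich and Hamprecht (2022) proved it for the log-norm distances, a family that connects the shortest path, minimax and commute cost distances. By separate arguments, they also proved it for two classes of distances derived from semirings. We obtain all three results from one observation about cutting a detour at its first visit to the target. The log-norm theorem becomes a pathwise inequality between norms, valid for all parameters including the limiting ones. The two semiring theorems receive a single short proof. We also identify a degenerate case that must be excluded from one of them.

## 1. Introduction

Many distances between the nodes of a graph are built by assigning a cost to each path and aggregating these costs. When the aggregation is a minimum, the triangle inequality follows by concatenating two optimal paths. When it runs over all hitting paths, that is, paths which visit their last node only once, concatenation meets an obstacle. A hitting path from $s$ to $q$ may already contain $t$, so extending it to $t$ need not give a hitting path.

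Fita Sanmartín et al. (2022), henceforth FDH, face this obstacle in three results. Their Lemma G.1 shows that the log-norm distance, the central object of their paper, is a metric. Their Theorems 4.3 and 4.4 give conditions under which the algebraic path problem (APP) of a semiring yields the triangle inequality. They treat the log-norm distance separately because its defining operations are not distributive.

We remove the obstacle by cutting the concatenated path at its first visit to $t$. The part cut off is either trivial or an arbitrary round trip from $t$ through $q$. For a random walk, these round trips have total probability one, and deleting one cannot increase the norm of a path. For a semiring, their total cost is exactly the quantity that the hypotheses of FDH control.

The paper has three parts: 1) a lemma describing the cut (Lemma 2.2); 2) a proof that the whole log-norm family consists of metrics (Theorem 3.1); 3) a joint proof of the two semiring theorems (Theorem 4.1). The complete proofs are in appendices A to C and use no result of FDH.

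### 1.1. Related Work

For additive costs, it is a classical idea to compare the time at which a random walker reaches $t$ with the time at which it reaches $t$ after $q$. This idea gives the triangle inequality for mean hitting times (Kemeny et al., 1976, Proposition 9-58; see also Chebotarev & Deza, 2018). It does the same for walks in a potential (Zerner, 1998) and for the Green metric (Blachère & Brofferio, 2007; Blachère et al., 2008, Lemma 2.1). The potential distance of Kivimäki et al. (2014) and Françoisse et al. (2017) belongs to this additive setting. We claim no novelty for the idea. Our contribution is to state it for entire paths with semiring weights, where it covers non-additive costs and general semirings together.

In that generality, the only earlier proofs we know are those of FDH. For the log-norm distance they split a sum over paths, complete one part to a product by adding and subtracting terms, and bound the correction with two further estimates (their equations (63)–(66)). The boundary cases are then obtained as limits. Our proof has no correction term and takes no limits.

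For semirings, FDH establish two path decompositions (their Lemma F.2) and combine them once for each theorem. The saving here is smaller. Our identity (4) also results from their computation, but we read it off from the same cut that gives the log-norm theorem.

## 2. Preliminaries

### 2.1. Semirings

**Definition 2.1.** A **semiring** $(S,\oplus,\otimes,\bar0,\bar1)$ consists of a commutative monoid $(S,\oplus,\bar0)$ and a monoid $(S,\otimes,\bar1)$, where $\otimes$ distributes over $\oplus$ on both sides and $\bar0$ is absorbing. It is **zerosumfree** if $a\oplus b=\bar0$ implies $a=b=\bar0$.

We write $a\preceq b$ if $a\oplus z=b$ for some $z\in S$. Adding the same element to both sides preserves this relation.

Not every infinite family needs to have a sum. As in FDH (appendix F), the sums that exist are assumed to obey the usual laws: a sum can be evaluated block by block along any partition of its terms, and the product of two sums is the sum of the pairwise products.

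### 2.2. Graph Notation

Let $G=(V,E)$ be a strongly connected directed graph. Paths may repeat nodes, and $\pi\odot\rho$ denotes concatenation. The set $\mathcal P^h_{st}$ of **hitting paths** consists of the paths from $s$ to $t$ in which $t$ occurs only at the end. In particular, $\mathcal P^h_{tt}$ contains only the path without edges.

Given edge costs $c(e)\in S$, let $c(\pi)$ be their ordered product along $\pi$, and put

$$\mathrm{APP}^h(s,t)=\bigoplus_{\pi\in\mathcal P^h_{st}}c(\pi),\qquad R_{tq}=\mathrm{APP}^h(t,q)\otimes\mathrm{APP}^h(q,t).$$

We assume that $\mathrm{APP}^h$ is defined for all pairs of nodes. The element $R_{tq}$ is the total cost of the round trips from $t$ through $q$.

### 2.3. Truncated Detours

Fix nodes $s,q,t$, not necessarily distinct. A **detour** is a pair $(\pi_1,\pi_2)\in\mathcal P^h_{sq}\times\mathcal P^h_{qt}$, and its cost is $c(\pi_1)\otimes c(\pi_2)$. Its **truncation** is the initial segment of $\pi_1\odot\pi_2$ that ends at the first occurrence of $t$. The truncation belongs to $\mathcal P^h_{st}$.

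**Lemma 2.2.** *Let $\pi\in\mathcal P^h_{st}$. The costs of the detours with truncation $\pi$ sum to $c(\pi)$ if $q\in\pi$, and to $c(\pi)\otimes R_{tq}$ if $q\notin\pi$.*

Informally, a detour that reaches $t$ is finished if it has already seen $q$, and otherwise has one round trip left. The proof is in appendix A.

## 3. Log-Norm Distances

In this section $G$ is finite. Each edge has a cost $c_e\in(0,\infty)$ and a transition probability $p_e>0$, and the probabilities leaving each node sum to one. We use the standard fact that hitting times of a finite irreducible Markov chain have finite mean (Levin & Peres, 2017, Lemma 1.13). In particular, $\Pr(\pi)=\prod_{e\in\pi}p_e$ is a probability distribution on each $\mathcal P^h_{st}$.

For $r\in[1,\infty]$, let $\|\pi\|_r$ be the $\ell^r$ norm of the sequence of edge costs along $\pi$. Let $Y_{st}$ be the random variable $\|\pi\|_r$, with $\pi$ drawn from $\mathcal P^h_{st}$ according to $\Pr$. For a random variable $Y\ge0$, define

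$$M_0(Y)=\mathbb E[Y],\qquad M_\mu(Y)=-\frac1\mu\log\mathbb E\big[e^{-\mu Y}\big]\quad(0<\mu<\infty),\qquad M_\infty(Y)=\operatorname{ess\,inf}Y.$$

Each $M_\mu$ fixes constants, is monotone, and is additive on independent variables. For $0<\mu<\infty$, additivity is the factorization $\mathbb E[e^{-\mu(Y+Z)}]=\mathbb E[e^{-\mu Y}]\,\mathbb E[e^{-\mu Z}]$. The **log-norm distance** of FDH is

$$\mathrm{LN}(s,t)=M_\mu(Y_{st})+M_\mu(Y_{ts}).\tag{1}$$

*Table 1. The distances given by (1), under the names used by FDH. Each is summed over the two directions.*

| | $\mu=0$ | $0<\mu<\infty$ | $\mu=\infty$ |
|---|---|---|---|
| $r=1$ | commute cost | potential | shortest path |
| $1<r<\infty$ | exp-norm | log-norm | min-norm |
| $r=\infty$ | exp-max | log-max | minimax |

**Theorem 3.1** (FDH, Lemma G.1 and its limit cases). *For every $r\in[1,\infty]$ and $\mu\in[0,\infty]$, the function $\mathrm{LN}$ is a metric on $V$.*

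The proof (appendix B) applies Lemma 2.2 to the probabilities alone and compares the norms path by path. This is why the failure of distributivity for the log-norm operations causes no difficulty.

*Remark 3.2.* The proof of the triangle inequality works unchanged for an irreducible recurrent walk on a countable graph. Moreover, $\|\cdot\|_r$ can be replaced by any non-negative function $F$ on paths with $F(\pi)\le F(\pi\odot\rho)\le F(\pi)+F(\rho)$.

## 4. Why Does a Semiring Define a Distance?

We return to an arbitrary semiring $S$, which need not be commutative. Let $g:S\to[0,\infty]$ satisfy $g(\bar1)=0$ and $g(\bar0)=\infty$, and set

$$d(s,t)=g\big(\mathrm{APP}^h(s,t)\big)+g\big(\mathrm{APP}^h(t,s)\big).\tag{2}$$

**Theorem 4.1** (FDH, Theorems 4.3 and 4.4). *Suppose that $g(a\otimes b)\le g(a)+g(b)$ for all $a,b\in S$, and that one of the following holds with respect to $\preceq$:*

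- *(a) $g$ is decreasing, and $a\otimes R_{tq}\preceq a$ for all $a\in S$ and $q,t\in V$;*
- *(b) $g$ is increasing on $S\setminus\{\bar0\}$, and $a\preceq a\otimes R_{tq}$ for all $a\in S$ and $q,t\in V$.*

*Then, for all $s,q,t\in V$,*

$$d(s,t)\le d(s,q)+d(q,t),\tag{3}$$

*provided in case (b) that $d(s,t)<\infty$ or that $S$ is zerosumfree.*

The proviso is absent from the statement in FDH, whose proof applies the monotonicity of $g$ to $\mathrm{APP}^h(s,t)$ without excluding the value $\bar0$. It holds automatically if all countable sums exist in $S$. If only some sums exist, the statement without it can be false. Appendix D proves both claims.

The proof (appendix C) rests on summing Lemma 2.2 over $\pi$. Let $x$ and $y$ be the total costs of the paths in $\mathcal P^h_{st}$ that contain $q$ and that avoid $q$, respectively. Then

$$\mathrm{APP}^h(s,t)=x\oplus y,\qquad \mathrm{APP}^h(s,q)\otimes\mathrm{APP}^h(q,t)=x\oplus(y\otimes R_{tq}).\tag{4}$$

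Conditions (a) and (b) are two ways of ensuring that the extra factor $R_{tq}$ does not lower the value of $g$. The preorder plays no other role.

## 5. Conclusion

Cutting a detour at its first visit to the target proves the metric property of the log-norm family and both semiring criteria of FDH. In each case, the triangle inequality holds because the cost is subadditive under concatenation and an additional round trip cannot reduce it.

## A. Proof of Lemma 2.2

*Proof.* Let $(\pi_1,\pi_2)$ be a detour with truncation $\pi$. Then $\pi$ and $\pi_1$ are the initial segments of $\pi_1\odot\pi_2$ ending at its first $t$ and at its first $q$, respectively.

If $q\in\pi$, then $\pi_1$ is the part of $\pi$ up to its first $q$. The rest of $\pi$ is an initial segment of $\pi_2$ ending in $t$, so it is all of $\pi_2$. Conversely, this splitting of $\pi$ is a detour with truncation $\pi$. The sum therefore has the single term $c(\pi)$.

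If $q\notin\pi$, then $\pi_1=\pi\odot\rho$ for a unique $\rho\in\mathcal P^h_{tq}$. Conversely, $(\pi\odot\rho,\pi_2)$ is a detour with truncation $\pi$ for all $\rho\in\mathcal P^h_{tq}$ and $\pi_2\in\mathcal P^h_{qt}$. By distributivity, the costs $c(\pi)\otimes c(\rho)\otimes c(\pi_2)$ sum to $c(\pi)\otimes R_{tq}$. $\square$

## B. Proof of Theorem 3.1

*Proof.* Draw $\pi_1\in\mathcal P^h_{sq}$ and $\pi_2\in\mathcal P^h_{qt}$ independently according to $\Pr$, and let $\pi$ be the truncation. In the semiring $([0,\infty),+,\cdot)$ with edge costs $p_e$ we have $R_{tq}=1$. Lemma 2.2 thus says that $\pi$ has distribution $\Pr$ on $\mathcal P^h_{st}$. Since $\pi$ is an initial segment of $\pi_1\odot\pi_2$,

$$\|\pi\|_r\le\|\pi_1\odot\pi_2\|_r\le\|\pi_1\|_r+\|\pi_2\|_r.$$

Applying $M_\mu$, which is monotone and additive on independent variables, gives

$$M_\mu(Y_{st})\le M_\mu(Y_{sq})+M_\mu(Y_{qt}).$$

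Adding the same inequality with $s$ and $t$ exchanged yields the triangle inequality.

Symmetry is built into (1). We have $Y_{ss}=0$, and $Y_{st}\ge\min_e c_e>0$ for $s\ne t$, so $\mathrm{LN}$ is zero on the diagonal and positive elsewhere. Finally, $M_\mu(Y_{st})$ is finite: for $\mu>0$ because $Y_{st}$ is finite, and for $\mu=0$ because hitting times have finite mean. $\square$

## C. Proof of Theorem 4.1

*Proof.* By distributivity, $\mathrm{APP}^h(s,q)\otimes\mathrm{APP}^h(q,t)$ is the total cost of all detours. Grouping them by truncation and applying Lemma 2.2 gives (4). We claim that

$$g\big(\mathrm{APP}^h(s,t)\big)=g(x\oplus y)\le g\big(x\oplus(y\otimes R_{tq})\big)\le g\big(\mathrm{APP}^h(s,q)\big)+g\big(\mathrm{APP}^h(q,t)\big).\tag{5}$$

The second inequality is subadditivity together with (4). For the first, take $a=y$ in (a) or (b), add $x$ to both sides, and apply the monotonicity of $g$.

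In case (b), monotonicity does not cover the argument $\bar0$. If $x\oplus(y\otimes R_{tq})=\bar0$, the first inequality holds because $g(\bar0)=\infty$. If $x\oplus y=\bar0$, then $d(s,t)=\infty$, so $S$ is zerosumfree by the proviso. Hence $x=y=\bar0$, and the two sides agree.

Adding (5) to its version with $s$ and $t$ exchanged gives (3). $\square$

## D. The Proviso in Theorem 4.1

This appendix is not needed for the proofs above.

**Lemma D.1.** *If every countable family in $S$ has a sum, then $S$ is zerosumfree.*

*Proof.* This is the well-known Eilenberg swindle. By distributivity, any sum of copies of $\bar0$ equals $\bar0$. If $a\oplus b=\bar0$, regrouping gives

$$\bar0=(a\oplus b)\oplus(a\oplus b)\oplus\cdots=a\oplus(b\oplus a)\oplus(b\oplus a)\oplus\cdots=a,$$

and then $b=\bar0$ as well. $\square$

**Lemma D.2.** *Without the proviso, case (b) of Theorem 4.1 fails for $S=(\mathbb R,+,\cdot)$ with absolutely convergent sums.*

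*Proof.* Put $g(0)=\infty$ and $g(a)=0$ for $a\neq0$. This function is subadditive and constant on $S\setminus\{0\}$. Since $a\preceq b$ for all real $a,b$, condition (b) holds. Take three nodes and the four edges

$$c(s,q)=c(q,t)=1,\qquad c(s,t)=-1,\qquad c(t,s)=\tfrac12.$$

Then $\mathrm{APP}^h(s,t)=-1+1=0$ and $\mathrm{APP}^h(s,q)=\sum_{k\ge0}(-\tfrac12)^k=\tfrac23$. The other values are

$$\mathrm{APP}^h(t,q)=\tfrac13,\qquad \mathrm{APP}^h(q,t)=1,\qquad \mathrm{APP}^h(q,s)=\mathrm{APP}^h(t,s)=\tfrac12.$$

Thus $d(s,t)=\infty$, whereas $d(s,q)=d(q,t)=0$. $\square$
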